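\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathcal{V}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Kc}{K_{A_c}}

\title{Agnostic Learning of Label Trees with Abstention:\\
A Sharp Cost Threshold for Statistical Query Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

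\begin{document}
\maketitle

\begin{abstract}
Label hierarchies are often predicted top-down, with one binary test per node. We ask whether a learner that may abstain on some nodes can efficiently match the best such classifier when nothing is assumed about the data. We use the abstention-aware hierarchical loss of Garcia et al.\ (2018), with their node weights, an abstention cost $K_A>0$ and a regret cost $\Kc\ge0$. For a tree with $d$ nodes, $N$ candidate tests and excess risk $\eps$, we give an improper learner that runs in time $(2Nd)^{O(k)}\poly(1/\eps)$, where $k$ does not depend on the tree. For fixed costs, $k$ is constant when $2K_A+\Kc\le1$, it is $O(\log(1/\eps))$ when $K_A+\Kc<1$, and it is $O(\eps^{-1/2})$ otherwise. The first condition is sharp for statistical query algorithms: as soon as it fails, they need complexity $N^{\Omega(\log(1/\eps))}$. The same bound holds for all algorithms if detecting noisy $k$-sparse parities takes time $N^{\Omega(k)}$. In the last regime our bounds do not meet, and we show that the problem contains the agnostic learning of conjunctions of $\Theta(1/\eps)$ tests to constant error.
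\end{abstract}

\section{Introduction}

When labels are organized in a tree, as aspects and polarities are in opinion analysis, a standard predictor attaches a binary test to each node and descends as long as the tests are positive. The H-loss \citep{cesa06a,cesa06b} charges such a predictor for its first mistake on each branch. In Structured Output Learning with Abstention (SOLA), \citet{garcia} extend it to the Ha-loss. The predictor may then abstain at a node for a cost $K_A$, and it pays a regret cost $\Kc$ if it goes on to mislabel the children. Following \citet{brouard} and \citet{ciliberto}, they bound the excess risk by the error made in estimating a conditional mean. This yields consistency, but it yields no polynomial sample size unless that conditional mean is assumed to be simple.

We consider the agnostic question instead. Can one match, in polynomial time and for every distribution, the best top-down classifier built from a given dictionary of $N$ tests? On a tree of depth $D$, dynamic programming over the tests takes time of order $N^D$. Moreover, the label of a deep node is a long conjunction, and learning conjunctions agnostically is an old problem \citep{kss} for which no polynomial algorithm is known. We show that the depth can be removed from the exponent, and that the exponent is then governed by the two costs (Table~\ref{tab}). The range of costs used in the experiments of \citet{garcia} meets all three regimes.

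\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Regime & Costs & Upper bound & Statistical query lower bound\\
\midrule
I & $2K_A+\Kc\le1$ & $O(1)$ & \\
II & $K_A+\Kc<1<2K_A+\Kc$ & $O(\log(1/\eps))$ & $\Omega(\log(1/\eps))$\\
III & $K_A+\Kc\ge1$ & $O(\eps^{-1/2})$ & $\Omega(\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{Exponent of $N$ needed for excess risk $\eps$, for fixed costs with $K_A>0$, in the worst case over trees, dictionaries and distributions.}
\label{tab}
\end{table}

Earlier guarantees are of a different kind. The regret bound of \citet{cesa06b} for the H-loss assumes a parametric model of the labels. Polynomial regression \citep{kkms} is distribution-free, but its exponent for conjunctions of length $D$ grows like $\sqrt D$. The faster algorithm of \citet{dkr} for unrestricted conjunctions takes time $2^{\tilde O(N^{1/3})}$ at constant error. \citet{bz} and \citet{nz} also compare an abstaining learner with classifiers that never abstain. Their gain is statistical, and their algorithms search or weight the whole class, which here has $N^d$ members. Consistent convex surrogates are known for other abstention losses, in which abstaining costs at most half a mistake \citep{rta,ffn}, and so are surrogate bounds relative to a hypothesis set \citep{mmz}. In regime~I a single abstention, together with its regret, can cost almost a whole mistake. To our knowledge, no distribution-free guarantee with a depth-independent exponent was available for the H-loss or the Ha-loss.

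Our learner keeps the two steps of SOLA, a least-squares surrogate and a pre-image. The regression is carried out by the boosting scheme of multicalibration and loss outcome indistinguishability \citep{hkrr,lossoi}. The new ingredient is a family of low-degree polynomials that bound the top-down rule from above and depend on the learner's current estimate. Section~2 states the problem. Section~3 gives the learning guarantee and Section~4 presents the polynomials. Section~5 contains the lower bounds and Section~6 concludes. Proofs not given in the text are in the supplementary material.

\section{Agnostic Hierarchical Labeling with Abstention}

Consider a tree with root $0$ and further nodes $\V=\{1,\dots,d\}$. The parent of $i$ is $p(i)$. We write $j\prec i$ when $j$ is a strict ancestor of $i$ other than the root. The set $\Y$ of legal labelings consists of the $y\in\{0,1\}^d$ with $y_i\le y_{p(i)}$, where $y_0=1$. A prediction is a vector $f\in\{0,1,a\}^d$, where $a$ stands for abstention and $f_0=1$.

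\textbf{Ha-loss.} We use the parameterization of \citet[Section 5.1]{garcia}. The root has weight $c_0=1$, and each node splits its weight equally among its children. For fixed rational costs $K_A>0$ and $\Kc\ge0$,
\begin{equation}\label{loss}
\Delta(f,y)=\sum_{i=1}^d c_i\Big[K_A1_{\{f_i=a,\;f_{p(i)}=y_{p(i)}\}}
+\Kc 1_{\{f_i\ne y_i,\;f_{p(i)}=a\}}
+1_{\{f_i\notin\{a,y_i\},\;f_{p(i)}=y_{p(i)}\}}\Big].
\end{equation}
Without abstention this is the H-loss. The risk of a predictor $f:\X\to\{0,1,a\}^d$ is $\Risk(f)=\E\,\Delta(f(X),Y)$, where $(X,Y)$ has an arbitrary distribution on $\X\times\Y$. Throughout,
\[
\gamma=1-K_A-\Kc .
\]
Regimes I, II and III correspond to $\gamma\ge K_A$, to $0<\gamma<K_A$ and to $\gamma\le0$.

\textbf{Top-down classifiers.} Let $\Hc$ be a dictionary of $N$ tests $\X\to\{0,1\}$, each evaluated in unit time. A choice $\bh=(h_1,\dots,h_d)\in\Hc^d$ defines the classifier
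\[
f^{\bh}_i(x)=h_i(x)\prod_{j\prec i}h_j(x),\qquad\text{and we set}\qquad \OPT=\min_{\bh\in\Hc^d}\Risk(f^{\bh}).
\]
From i.i.d.\ examples, the learner must output a predictor of risk at most $\OPT+\eps$. This predictor need not be top-down, and it pays for its abstentions according to \eqref{loss}.

\subsection{Output representation}

Give each leaf one extra \emph{terminal} child of the same weight. Terminals are always labeled $0$ and incur no loss. Let $\Vb$ be $\V$ together with the terminals. A \emph{branch} is a path from a child of the root down to a terminal. A \emph{random branch} chooses a uniform child at each step, so it contains $i$ with probability $c_i$. We equip $\mathbb R^{\Vb}$ with the inner product $\langle u,v\rangle=\sum_i c_iu_iv_i$, which is the expected sum of $u_iv_i$ along a random branch.

Our output feature map is $\psi(y)_i=y_{p(i)}-y_i$. It indicates the first zero of $y$ on each branch, so it belongs to
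\[
\K=\Big\{\delta\in\mathbb R_+^{\Vb}:\ \text{the entries of $\delta$ sum to $1$ along every branch}\Big\}.
\]
For $\delta\in\K$ put $\mu_0=1$ and $\mu_i=\mu_{p(i)}-\delta_i$. When $\delta=\E\psi(Y)$, this is $\Prob(Y_i=1)$. In general $\mu$ is nonincreasing along branches, vanishes at terminals, and satisfies
\begin{equation}\label{mass}
\sum_{l\succ i}c_l\delta_l=c_i\mu_i .
\end{equation}

\subsection{Pre-image over cut predictions}

A \emph{cut} is a subset of $\Vb$ that meets each branch exactly once. A \emph{cut prediction} equals $1$ above a cut, $0$ below it, and $0$ or $a$ on it. We allow $a$ only at non-terminal nodes, and only if $\gamma>0$. These predictions respect the hierarchy and never abstain on both a node and its parent, as SOLA requires. For a cut prediction $f$ define
\[
\omega(f)_i=\begin{cases}
1&\text{if $i$ is on the cut and $f_i=0$},\\
1-K_A&\text{if $f_i=a$},\\
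\gamma&\text{if $i$ is strictly below an abstention},\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:gain}
For every cut prediction $f$ and every $y\in\Y$, we have $1-\Delta(f,y)\ge\langle\omega(f),\psi(y)\rangle$. If $f\in\Y$, then $1-\Delta(f,y)=\langle\psi(f),\psi(y)\rangle$.
\end{lemma}

The \emph{pre-image} of $\delta\in\K$ is a cut prediction that maximizes $\langle\omega(f),\delta\rangle$, with ties broken in a fixed way. By \eqref{mass}, the maximum is
\begin{equation}\label{val}
\val(\delta)=\max_{A\text{ a cut}}\sum_{i\in A}c_ir_i,
\qquad r_i=\max\{\delta_i,\ (1-K_A)\delta_i+\gamma\mu_i\}.
\end{equation}
As for the H-loss \citep{cesa06a}, one bottom-up pass solves this problem: the value of a node is the larger of $r_i$ and the mean value of its children. For $g:\X\to\K$, we write $f_g(x)$ for the pre-image of $g(x)$.

\section{Learning guarantee against top-down classifiers}

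A statistical query of tolerance $t$ \citep{kearns} is a function of $(x,y)$ with values in $[-1,1]$. It is answered by any number within $t$ of its expectation. Logarithms are natural.

\begin{theorem}\label{thm:main}
Let $\eps,\zeta\in(0,1)$ and
\[
k=\begin{cases}
\lfloor 4+\frac2\gamma\log\frac5\gamma\rfloor&\text{if }2K_A+\Kc\le1,\\[2pt]
\lfloor 4+\frac2\gamma\log\frac5\eps\rfloor&\text{if }K_A+\Kc<1<2K_A+\Kc,\\[2pt]
2\lceil 2/\sqrt\eps\,\rceil-1&\text{if }K_A+\Kc\ge1.
\end{cases}
\]
There is an algorithm which, for every tree, dictionary and distribution, outputs with probability at least $1-\zeta$ a function $g:\X\to\K$ such that
\[
\Risk(f_g)\le\OPT+\eps .
\]
It uses $(2d)^{O(k)}\eps^{-4}\log\frac{2N}{\eps\zeta}$ examples and time $N^k\poly\big((2d)^k,1/\eps,\log(2N/\zeta)\big)$. Evaluating $f_g$ takes time $\poly((2d)^k,1/\eps)$. The examples can be replaced by $N^k(2d)^{O(k)}\eps^{-2}$ statistical queries of tolerance $\eps\,(2d)^{-O(k)}$.
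\end{theorem}

In regime III the output never abstains, so that case is a guarantee for the ordinary H-loss.

The proof rests on the following notion. For $z\in\{0,1\}^d$, extended by $0$ on the terminals, let
\[
s_i(z)=(1-z_i)\prod_{j\prec i}z_j ,\qquad i\in\Vb .
\]
Then $\psi(f^{\bh}(x))=s(\bh(x))$.

\begin{mydef}
A $(k,\eta)$-majorant for $\delta\in\K$ is a family $\phi=(\phi_i)_{i\in\Vb}$ of multilinear polynomials of degree at most $k$ such that, for all $z\in\{0,1\}^d$,
\[
\phi_i(z)\ge s_i(z)\ \text{ for all }i,\qquad\text{and}\qquad\langle\phi(z),\delta\rangle\le\val(\delta)+\eta .
\]
The weight of a polynomial is the sum of the absolute values of its coefficients. The weight of $\phi$ is the largest weight of a $\phi_i$.
\end{mydef}

\begin{lemma}\label{lem:comp}
Suppose that each $\delta\in\K$ is given a $(k,\eta)$-majorant $\phi^\delta$. Then for all $g:\X\to\K$ and $\bh\in\Hc^d$,
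\[
\Risk(f_g)-\Risk(f^{\bh})\le\eta+\E\big\langle\phi^{g(X)}(\bh(X))-\omega(f_g(X)),\ \psi(Y)-g(X)\big\rangle .
\]
\end{lemma}

\begin{proof}
Write $\phi$ and $\omega$ for the two vectors in the first argument. Since $\psi(Y)\ge0$, Lemma~\ref{lem:gain} bounds the left side by $\E\langle\phi-\omega,\psi(Y)\rangle$. Moreover $\langle\omega,g(X)\rangle=\val(g(X))$, so $\langle\phi-\omega,g(X)\rangle\le\eta$.
\end{proof}

Thus $g$ need not be close to the conditional mean. It is enough that its residual has little correlation with a few directions. Expand $\phi^\delta(z)=\sum_{|J|\le k}\beta_J(\delta)\prod_{j\in J}z_j$ over subsets $J\subseteq\V$, and let $B\ge1$ bound the weights. The \emph{directions} at $g$ are the functions
\begin{equation}\label{dirs}
x\mapsto-\omega(f_g(x))\qquad\text{and}\qquad
x\mapsto\frac1B\,\beta_J(g(x))\prod_{j\in J}h_j(x)\quad\big(|J|\le k,\ (h_j)_{j\in J}\in\Hc^J\big).
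\end{equation}
Put $Q=1+(d+1)^k$ and $\alpha=\eps/(6QB)$. Starting from any constant $g$ in $\K$, the algorithm repeats two steps.
\begin{enumerate}
\item For every direction $u$, estimate the correlation $\E\langle u(X),\psi(Y)-g(X)\rangle$ to within $\alpha$. If no estimate exceeds $2\alpha$, output $g$.
\item Otherwise take a direction $u$ whose estimate exceeds $2\alpha$. Replace $g(x)$ by the orthogonal projection of $g(x)+\frac{\alpha}{d+1}u(x)$ onto $\K$.
\end{enumerate}
Each update lowers the surrogate risk $\E\|\psi(Y)-g(X)\|^2$. This potential argument is that of \citet{hkrr}, and Lemma~\ref{lem:comp} adapts the decomposition of \citet{lossoi}. Used directly, that decomposition would require a search over whole branches of tests. The majorants reduce it to a search over $k$ tests.

\section{Majorants for hierarchical structures with Abstention}

Approximating a conjunction of $D$ bits uniformly to error $1/3$ requires degree $\Omega(\sqrt D)$ \citep{ns}. Majorants escape this bound because they may depend on $\delta$, and because they are compared with the best prediction for $\delta$ and not with $s(z)$. One-sided approximations that do not depend on the learner's estimate were used for reliable learning by \citet{kt}.

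\begin{theorem}\label{thm:maj}
Let $\delta\in\K$.
\begin{enumerate}
\item[(a)] If $\gamma>0$ and $0<\tau\le1/5$, then $\delta$ has a $(k,5\tau/4)$-majorant of weight at most $2$, with $k=\lfloor4+\frac2\gamma\log\frac1\tau\rfloor$.
\item[(b)] If moreover $2K_A+\Kc\le1$ and $\tau\le\gamma/5$, the same family is a $(k,0)$-majorant.
\item[(c)] For all costs and every integer $m\ge1$, $\delta$ has a $(k,2/m^2)$-majorant of weight at most $2\cdot100^m$, with $k=2m-1$.
\end{enumerate}
In each case the coefficients are computed from $\delta$ in $(2d)^{O(k)}$ arithmetic operations.
\end{theorem}

For (a), each node checks only a random sample of its ancestors. It also forgets an ancestor $j$ once $\mu$ has dropped to $\tau\mu_j$, which creates an error of order $\tau\mu_j$. For (b), this error must be removed entirely. If $\delta_j$ is well below $\mu_j$, abstaining at $j$ is better than predicting $0$ there, and the difference pays for the error. Otherwise, predicting $0$ at $j$ is at least as good as anything the polynomials can collect further down. It then suffices never to forget $j$, and only one such ancestor is needed per branch. Part (c) uses the square of the Fej\'er kernel, in the spirit of the Chebyshev approximations of \citet{ns}.

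\section{Lower bounds}

The results of this section apply to learners with arbitrary predictions in $\{0,1,a\}^d$. They therefore hold under any restriction on the allowed abstentions.

\subsection{Beyond the line $2K_A+\Kc=1$}

Consider a child of the root whose label is a fair coin and whose children copy it. Per unit of weight, guessing costs $1/2$ and abstaining costs $K_A+\Kc/2$. Beyond the line, abstention therefore fails to break this tie. We stack $k$ ties of this kind and hide a parity behind them.

For $I\subseteq\{1,\dots,N\}$ with $|I|=k$, let $\chi_I(x)=\prod_{i\in I}(2x_i-1)$. Under the \emph{noisy parity} distribution $\mathcal D_I$, the input $x$ is uniform on $\{0,1\}^N$ and the sign $b$ equals $\chi_I(x)$ with probability $3/4$. Under $\mathcal D_0$, the input is uniform and $b$ is an independent uniform sign.

\begin{theorem}\label{thm:lower}
Suppose $2K_A+\Kc>1$. Let $M\ge2$ be an integer with $(1-1/M)^2(2K_A+\Kc)\ge1$, and let $\kappa=\max\{1,K_A,\Kc\}$. Let $1\le k\le N$ and $\eps_k=\frac1{16}(4M)^{1-k}$. Take $\X=\{0,1\}^N$, with the coordinates as dictionary. There is a tree with $d=kM+1$ such that the following holds for every learner that reaches risk $\OPT+\eps_k$ with probability at least $2/3$ on all distributions.
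\begin{enumerate}
\item[(a)] If the learner uses only $q$ statistical queries of tolerance $t$, then
\[
\frac q{t^2}\ \ge\ \frac23\binom Nk-\frac{\kappa^2}{\eps_k^2}.
\]
\item[(b)] If the learner uses examples, then one run of it and $O(\kappa^2/\eps_k^2)$ evaluations of its output distinguish $\mathcal D_0$ from every $\mathcal D_I$ with success probability at least $3/5$.
\end{enumerate}
\end{theorem}

For a small $\eps$, the largest $k$ with $\eps_k\ge\eps$ is of order $\log(1/\eps)$. Part (a) then gives $q/t^2\ge N^{\Omega(\log(1/\eps))}$ for all large $N$. Part (b) gives the same bound on the time for learning and prediction, under the standard but unproved assumption that detecting noisy $k$-sparse parities takes time $N^{\Omega(k)}$; see \citet{valiant} for algorithms. The counting argument behind (a) is that of \citet{bfjkmr}, and \citet{feldman} obtained a quasi-polynomial bound for conjunctions through their correlation with parities. What is specific here is a tree on which no pattern of abstentions helps, for costs arbitrarily close to the line. Theorems~\ref{thm:main} and~\ref{thm:lower} together give the threshold.

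\begin{corollary}
Fix $K_A>0$ and $\Kc\ge0$. Risk $\OPT+\eps$ can be reached on all trees, dictionaries and distributions with $\poly(N,d,1/\eps)$ statistical queries of tolerance $1/\poly(N,d,1/\eps)$ if and only if $2K_A+\Kc\le1$. In that case the running time is polynomial too.
\end{corollary}

\subsection{Beyond the line $K_A+\Kc=1$}

\begin{theorem}\label{thm:conj}
Suppose $K_A+\Kc\ge1$, and let the tree be a chain with $d=2m$.
\begin{enumerate}
\item[(a)] A learner that reaches risk $\OPT+\eps$ on all distributions yields a distribution-free agnostic learner for conjunctions of $m$ tests of $\Hc$, with excess error $m\eps$. The reduction runs the learner once and uses on average at most $m$ examples for each example it supplies.
\item[(b)] There is a $\delta\in\K$ for which every $(k,\eta)$-majorant with $\eta\le\frac1{3(m+1)}$ has $k=\Omega(\sqrt m)$.
\end{enumerate}
\end{theorem}

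By (b), the degree in Theorem~\ref{thm:maj}(c) is optimal up to a constant factor in regime III. This is a limit of our method and not of all algorithms. By (a), however, extending the running time of regime II to regime III would learn conjunctions agnostically in quasi-polynomial time, far below the bounds of \citet{kkms} and \citet{dkr}.

\section{Conclusion}

The two costs of the Ha-loss determine how hard it is to compete with top-down classifiers. When $2K_A+\Kc\le1$, a least-squares surrogate followed by a pre-image does so in polynomial time on every tree, with no assumption on the data. Beyond that line statistical query learners cannot, and their optimal exponent is $\Theta(\log(1/\eps))$ as long as $K_A+\Kc<1$. We have not determined the optimal exponent in regime III, nor its best dependence on $\gamma$ in the other two regimes. Hierarchies with exclusion edges or several parents are also left open.

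\appendix
\section*{Supplementary material}

\section{Proof of Lemma \ref{lem:gain}}

The loss is the expected sum of the brackets in \eqref{loss} along a random branch. Fix a branch. Let $i$ be its cut node and let $l$ be its node with $\psi(y)_l=1$. A node whose parent is predicted $0$ costs nothing: it is predicted $0$ itself, and its true label is $0$ whenever the parent is correct.
\begin{itemize}
\item If $l\prec i$, only $l$ is charged. The sum is $1$, and $\omega(f)_l=0$.
\item If $l=i$, the sum is $0$ when $f_i=0$ and $K_A$ when $f_i=a$.
\item If $l\succ i$, the sum is $1$ when $f_i=0$ and at most $K_A+\Kc=1-\gamma$ when $f_i=a$.
\end{itemize}
In each case the sum is at most $1-\omega(f)_l$, with equality if $f_i=0$. Averaging over the branch gives the inequality. A legal labeling $f$ is a cut prediction without abstention and has $\omega(f)=\psi(f)$, which gives the equality. \qed

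\section{Proof of Theorem \ref{thm:maj}}

\subsection{Parts (a) and (b)}

Here $0<\gamma<1$. Put $\tau'=\tau/(1-\tau)$, so that $\tau'\le5\tau/4\le1/4$.

\textbf{Early and final nodes.} On each branch, call \emph{final} the first node with $\delta_i\ge\mu_i$. It exists because $\mu$ vanishes at terminals, and the final nodes form a cut. Nodes above this cut are \emph{early}. A node is \emph{live} if it is early or final. Early nodes have $\mu_i>\delta_i\ge0$, so $\mu_{p(i)}>0$ for every live $i$. For live $i$ define
\[
\rho_i=\max\{\delta_i,\ \gamma\mu_{p(i)}/2\},\qquad \pi_i=\delta_i/\rho_i\in[0,1].
\]
Using $\mu_{p(i)}=\delta_i+\mu_i$ and $1-K_A\ge\gamma$, we get
\begin{equation}\label{facts}
r_i\ge\gamma\mu_{p(i)},\qquad r_i\ge\rho_i,\qquad
\rho_i\le\tfrac12\mu_{p(i)}\ \text{ if $i$ is early},\qquad
\rho_i=\delta_i\le\mu_{p(i)}\ \text{ if $i$ is final}.
\end{equation}

\textbf{Anchors.} Let $j$ be early. A branch through $j$ is \emph{long for $j$} if its final node $i$ satisfies $\mu_{p(i)}\le\tau\mu_j$. Let $\lambda_j$ be the probability that a random branch, conditioned to contain $j$, is long for $j$. Call $j$ an \emph{anchor} if
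\[
\delta_j\ge(1-\lambda_j/4)\,\mu_j .
\]

\textbf{Sampling.} We use systematic sampling \citep{madow}. Put $\Pi_0=0$ and $\Pi_i=\Pi_{p(i)}+\pi_i$. Draw one variable $U$ uniformly from $[0,1)$. Let $S$ be the set of live nodes $i$ for which $(\Pi_{p(i)},\Pi_i]$ meets $U+\mathbb Z$. Then $\Prob(i\in S)=\pi_i$, and final nodes are always in $S$.

\textbf{The polynomials.} For live $i$, let $W_i$ consist of
\begin{itemize}
\item the nodes $j\in S$ with $j\prec i$ and $\mu_{p(i)}>\tau\mu_j$, and
\item the highest anchor strictly above $i$, if there is one.
\end{itemize}
Let $P_i=\prod_{j\in W_i}z_j$. With expectations taken over $U$, define
\[
\phi_i=(1-z_i)\,\E[P_i\mid i\in S]\quad(i\text{ live},\ \pi_i>0),\qquad
\phi_l=z_i\,\E[P_i]\quad(i\text{ final},\ l\succ i).
\]
For live $i$ with $\pi_i=0$, set $\phi_i=1$. Each polynomial is nonnegative on the cube and equals $1$ wherever the corresponding coordinate of $s$ does. Hence $\phi\ge s$. The weight is at most $2$. As $U$ varies, $S$ changes only at the fractional parts of the $\Pi_i$, so the coefficients are computed in $\poly(d)$ operations.

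\textbf{Degree.} Let $j$ be the highest node of the first kind in $W_i$, if any. The other nodes of that kind correspond to distinct points of $U+\mathbb Z$ in $(\Pi_j,\Pi_{p(i)}]$. This interval has length
\[
\sum_{j\prec l\prec i}\pi_l\le\frac2\gamma\sum_{j\prec l\prec i}\frac{\delta_l}{\mu_{p(l)}}
\le\frac2\gamma\sum_{j\prec l\prec i}\log\frac{\mu_{p(l)}}{\mu_l}
=\frac2\gamma\log\frac{\mu_j}{\mu_{p(i)}}<\frac2\gamma\log\frac1\tau .
\]
It therefore contains at most $1+\frac2\gamma\log\frac1\tau$ such points. Counting also $j$, the anchor and $i$, the degree is at most $4+\frac2\gamma\log\frac1\tau$.

\textbf{Reduction to active nodes.} Fix $z\in\{0,1\}^d$. Call a live node \emph{marked} if it is final, or if it lies in $S$ and has $z_i=0$. Call it \emph{active} if it is marked and $P_i=1$. For early $i$,
\[
\delta_i\phi_i(z)=\rho_i\,\Prob(i\text{ is active}).
\]
For final $i$, \eqref{mass} and $\mu_i\le\delta_i$ give
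\[
\sum_{l\succeq i}c_l\delta_l\phi_l(z)=c_i\big(\delta_i(1-z_i)+\mu_iz_i\big)\E[P_i]\le c_i\rho_i\,\Prob(i\text{ is active}).
\]
Hence
\begin{equation}\label{active}
\langle\phi(z),\delta\rangle\le\E\sum_{i\text{ active}}c_i\rho_i .
\end{equation}
We now bound the sum for each fixed $S$.

\emph{Claim. Let $j$ be early and marked. On any branch through $j$, the values $\rho_i$ of the active nodes $i\succ j$ sum to at most $\tau'\mu_j$. There is no such node unless the branch is long for $j$.}

To see this, let $i_1\prec i_2\prec\cdots$ be those nodes and put $i_0=j$. Whenever $i_n$ exists, $i_{n-1}$ is early and marked, so $i_{n-1}\in S$ and $z_{i_{n-1}}=0$. Since $P_{i_n}=1$, we have $i_{n-1}\notin W_{i_n}$, which forces $\mu_{p(i_n)}\le\tau\mu_{i_{n-1}}$. By induction $\rho_{i_n}\le\mu_{p(i_n)}\le\tau^n\mu_j$, and these sum to at most $\tau'\mu_j$. If $i_1$ exists, the final node $i$ of the branch has $\mu_{p(i)}\le\mu_{p(i_1)}\le\tau\mu_j$, so the branch is long. This proves the claim.

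\textbf{Comparison with a cut.} Let $A$ be the cut formed by the first node of each branch that is marked or is an anchor. No active node lies above $A$. For $j\in A$, let $G_j$ be the expected sum of $\rho_i$ over the active nodes of a random branch conditioned to contain $j$. Then
\[
\sum_{i\text{ active}}c_i\rho_i=\sum_{j\in A}c_jG_j .
\]

\emph{Case 1: $j$ is final.} Then $G_j\le\rho_j\le r_j$.

\emph{Case 2: $j$ is an anchor.} No anchor lies above $j$, so $j\in W_i$ for every live $i\succ j$. If $z_j=0$, none of these nodes is active, and $G_j\le\rho_j\le r_j$. If $z_j=1$, then $j$ is not active. Consider a branch through $j$ that has an active node, and let $i$ be the first one.
\begin{itemize}
\item If $i$ is early, \eqref{facts} and the claim bound the sum on this branch by $\rho_i+\tau'\mu_i\le\frac34\mu_j$.
\item If $i$ is final, the sum is $\rho_i\le\mu_{p(i)}$. This is at most $\mu_j$, and at most $\tau\mu_j$ if the branch is long for $j$.
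\end{itemize}
So long branches contribute at most $\frac34\mu_j$ and the others at most $\mu_j$. Therefore $G_j\le(1-\lambda_j/4)\mu_j\le\delta_j\le r_j$.

\emph{Case 3: $j$ is early and marked, and is not an anchor.} By the claim,
\begin{equation}\label{case3}
G_j\le\rho_j+\tau'\lambda_j\mu_j\le r_j+\tau' .
\end{equation}

Since $\sum_{j\in A}c_j=1$, the three cases and \eqref{val} give $\sum_{j\in A}c_jG_j\le\val(\delta)+\tau'$. With \eqref{active}, this proves (a).

Under the assumptions of (b), we have $K_A\le\gamma$ and $\tau'\le\gamma/4$. It suffices to show that $G_j\le r_j$ in Case 3 as well. If $\rho_j=\gamma\mu_{p(j)}/2$, then \eqref{case3} and \eqref{facts} give $G_j\le\frac34\gamma\mu_{p(j)}\le r_j$. Otherwise $\rho_j=\delta_j$. Since $j$ is not an anchor, $\mu_j-\delta_j>\lambda_j\mu_j/4$, and so
\[
r_j\ge(1-K_A)\delta_j+\gamma\mu_j\ge\delta_j+\gamma(\mu_j-\delta_j)\ge\delta_j+\frac\gamma4\lambda_j\mu_j\ge G_j .
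\]
This proves (b). \qed

\subsection{Part (c)}

Let $T_m$ be the Chebyshev polynomial of degree $m$, and let
\[
F(\sigma)=\frac{1-T_m(1-2\sigma)}{2m^2\sigma},\qquad\text{so that}\qquad
F(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2 .
\]
This is a polynomial of degree $m-1$ with $F(0)=1$. On $[0,1]$ it satisfies
\[
F(\sigma)^2\le\Psi(\sigma):=\min\{1,(m^2\sigma)^{-2}\}.
\]
The function $\Psi$ is nonincreasing and $\int_0^1\Psi\le2/m^2$. Define
\[
\sigma_i=\sum_{j\prec i}\delta_j(1-z_j),\qquad
\sigma_i^+=\sigma_i+\delta_i(1-z_i),\qquad
\phi_i=(1-z_i)F(\sigma_i)^2 ,
\]
and reduce $\phi_i$ to multilinear form. Its degree is at most $k=2m-1$, and expanding it takes $(2d)^{O(k)}$ operations. It is nonnegative on the cube and equals $1$ when $s_i(z)=1$, so $\phi\ge s$.

Fix $z$. Along a branch, the intervals $[\sigma_i,\sigma_i^+]$ are consecutive subintervals of $[0,1]$. Checking $z_i=0$ and $z_i=1$ separately gives
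\[
\delta_i\phi_i(z)\le\delta_i\big(\Psi(\sigma_i)-\Psi(\sigma_i^+)\big)+(\sigma_i^+-\sigma_i)\Psi(\sigma_i^+).
\]
Along each branch the second terms form a lower Riemann sum of $\Psi$. They thus contribute at most $2/m^2$ to $\langle\phi(z),\delta\rangle$. For the first terms, let $A_\ell=\{i:\Psi(\sigma_i^+)<\ell\le\Psi(\sigma_i)\}$. This set meets each branch at most once, so adding terminals extends it to a cut. Since $0\le\delta_i\le r_i$,
\[
\sum_ic_i\delta_i\big(\Psi(\sigma_i)-\Psi(\sigma_i^+)\big)=\int_0^1\sum_{i\in A_\ell}c_i\delta_i\,d\ell\le\val(\delta).
\]

It remains to bound the weight. Weight is submultiplicative and does not increase under multilinear reduction, and $\sigma_i$ has weight at most $2$. The roots of $T_m(1-2\sigma)=\sum_n a_n\sigma^n$ are positive, so its coefficients alternate in sign. Hence $\sum_n|a_n|2^n=T_m(5)\le10^m$. So $F(\sigma_i)$ has weight at most $10^m$, and $\phi_i$ has weight at most $2\cdot100^m$. \qed

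\section{Proof of Theorem \ref{thm:main}}

We apply Theorem~\ref{thm:maj}: part (b) with $\tau=\gamma/5$ in regime I, part (a) with $\tau=\eps/5$ in regime II, and part (c) with $m=\lceil2/\sqrt\eps\,\rceil$ in regime III. In each case we obtain $(k,\eps/2)$-majorants of weight at most $B=20\cdot10^k$. Suppose first that all estimates are within $\alpha$ of the true correlations.

\textbf{Correctness.} When the algorithm stops, every direction has correlation at most $3\alpha$. For any $\bh$, the function $\phi^{g(x)}(\bh(x))-\omega(f_g(x))$ is a sum of at most $Q$ directions \eqref{dirs}, each with coefficient $1$ or $B$. Lemma~\ref{lem:comp} gives
\[
\Risk(f_g)-\Risk(f^{\bh})\le\eps/2+3\alpha QB=\eps .
\]

\textbf{Number of rounds.} Any $\delta,\delta'\in\K$ have entries in $[0,1]$ and satisfy $\sum_ic_i|\delta_i-\delta_i'|\le2$. Hence $\mathcal L(g)=\E\|\psi(Y)-g(X)\|^2\le2$. A direction $u$ has entries in $[-1,1]$ and a branch has at most $d+1$ nodes, so $\|u(x)\|^2\le d+1$. Projection onto the convex set $\K$ does not increase the distance to $\psi(Y)\in\K$. The chosen direction has correlation above $\alpha$, so an update lowers $\mathcal L$ by at least
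\[
\frac{2\alpha^2}{d+1}-\frac{\alpha^2}{d+1}=\frac{\alpha^2}{d+1}.
\]
There are therefore at most $R=O(d/\alpha^2)$ rounds.

\textbf{Examples and queries.} A round has at most $QN^k$ directions, and $|\langle u(X),\psi(Y)-g(X)\rangle|\le2$ for each of them. One statistical query of tolerance $\alpha/2$ per direction is thus enough. Alternatively, draw $O(\alpha^{-2}\log(QN^kR/\zeta))$ fresh examples in each round. By Hoeffding's inequality and a union bound, all estimates are then accurate with probability at least $1-\zeta$. Since $1/\alpha=(2d)^{O(k)}/\eps$, the stated counts follow.

\textbf{Time.} We store $g$ as the list of chosen directions and evaluate it at $x$ by replaying the updates. Each update needs one pre-image or one majorant, followed by one projection. The projection is a convex quadratic program with $O(d)$ variables and constraints, which is solvable in polynomial time. To keep the numbers short, round every $\mu_i$ down to a multiple of $2^{-n}$ after each projection, where $n$ is least with $2^{-n}\le\alpha^2/(8(d+1))$. The result stays in $\K$, each $\delta_i$ moves by at most $2^{-n}$, and $\mathcal L$ changes by at most $4\cdot2^{-n}$. This at most doubles the bound on the number of rounds. So evaluating $g$ and $f_g$ takes time $\poly((2d)^k,1/\eps)$. Enumerating the directions on all examples gives the training time. \qed

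\section{Proof of Theorem \ref{thm:lower}}

Write $w=1/M$ and $\eps=\eps_k$.

\textbf{The tree.} The root has a single child $v_1$. For $j<k$, the node $v_j$ has $M$ children: $v_{j+1}$ and $M-1$ leaves. The node $v_k$ has $M$ children, all leaves. Thus $d=kM+1$, $c_{v_j}=w^{j-1}$ and $\sum_{i\in\V}c_i\le3$. The three events in \eqref{loss} are disjoint, so $0\le\Delta\le3\kappa$.

\textbf{The labels.} Define $\theta_0,\dots,\theta_{k+1}$ by $\theta_{k+1}=0$ and
\begin{equation}\label{tie}
\theta_{j-1}=2\theta_j-w\theta_{j+1}\qquad(1\le j\le k),
\end{equation}
with $\theta_k>0$ scaled so that $\theta_0=1$. Downward induction gives $(2-w)\theta_j\le\theta_{j-1}\le2\theta_j$. In particular $\theta_{k-1}\ge2^{1-k}$, and \eqref{tie} gives $\theta_{k-1}=2\theta_k$.

We turn a pair $(x,b)$ into an example $(x,y)$ as follows. Draw $L\in\{0,\dots,k\}$ independently with $\Prob(L\ge j)=\theta_j$. If $L\ge k-1$, reset $L$ to $k$ when $b=1$ and to $k-1$ when $b=-1$. Set $y_{v_j}=1_{\{L\ge j\}}$, and give each leaf the label of its parent. Write $\Risk_0$ and $\Risk_I$ for the risks obtained from $\mathcal D_0$ and $\mathcal D_I$. Under $\mathcal D_0$ the reset does not change the law of $L$. So $y$ is then independent of $x$, and $\Prob(y_{v_j}=1)=\theta_j$.

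\textbf{Every predictor has $\Risk_0\ge\theta_1$.} By independence it suffices to consider a fixed $f\in\{0,1,a\}^d$. We show by downward induction on $j$ that, if the parent of $v_j$ is predicted $1$, the subtree rooted at $v_j$ has expected loss at least $c_{v_j}\theta_j$. Losses below are in units of $c_{v_j}$.
\begin{itemize}
\item If $f_{v_j}=0$, the node $v_j$ alone costs $\theta_j$.
\item If $f_{v_j}=1$, it costs $\theta_{j-1}-\theta_j$. For $j<k$, the subtree of $v_{j+1}$ costs at least $w\theta_{j+1}$ by induction. The total is at least $\theta_j$ by \eqref{tie}.
\item If $f_{v_j}=a$, it costs $K_A\theta_{j-1}\ge(2-w)K_A\theta_j$. It has at least $M-1$ leaf children. Whatever its prediction, each of them costs at least $w\Kc\min\{\theta_j,1-\theta_j\}$. Since $1-\theta_j\ge\theta_{j-1}-\theta_j\ge(1-w)\theta_j$, the total is at least
\[
\big((2-w)K_A+(1-w)^2\Kc\big)\theta_j\ge(1-w)^2(2K_A+\Kc)\,\theta_j\ge\theta_j .
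\]
\end{itemize}
The case $j=1$ is the assertion.

\textbf{Under $\mathcal D_I$, $\OPT\le\theta_1-4\eps$.} Let $I=\{i_1,\dots,i_k\}$. Consider the top-down classifier that uses the test $x_{i_j}$ at $v_j$ and at the leaf children of $v_j$. Leaves are never charged, since their predictions and their labels both copy those of their parents. Nodes below a predicted $0$ are never charged either. So for every $x$, the first two cases of the induction hold with equality, and this classifier has $\Risk_0=\theta_1$.

The sign $b$ affects its loss only at $v_k$. This node is charged exactly when $x_{i_1}=\dots=x_{i_{k-1}}=1$, $L\ge k-1$ and $b\ne2x_{i_k}-1$. The first two conditions have probability $2^{1-k}\theta_{k-1}$ under both distributions, and they imply $\chi_I(x)=2x_{i_k}-1$. Given them, the third has probability $1/2$ under $\mathcal D_0$ and $1/4$ under $\mathcal D_I$. Hence this classifier has
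\[
\Risk_I=\theta_1-\tfrac14\,w^{k-1}2^{1-k}\theta_{k-1}\le\theta_1-\tfrac14(4M)^{1-k}=\theta_1-4\eps .
\]
Consequently, any predictor $f$ with $\Risk_I(f)\le\OPT+\eps$ satisfies
\begin{equation}\label{gap}
\Risk_I(f)\le\theta_1-3\eps\le\Risk_0(f)-3\eps .
\end{equation}

\textbf{Part (a).} Let $\Phi(x,b)=\Phi_0(x)+b\,\Phi_1(x)$ be bounded by $C$ in absolute value, so that $|\Phi_1|\le C$. Its expectations under $\mathcal D_I$ and $\mathcal D_0$ differ by $\frac12\E[\Phi_1\chi_I]$. By Parseval's identity, this difference has absolute value at least $\xi>0$ for at most $C^2/\xi^2$ sets $I$. After averaging over the draw of $L$, a statistical query is such a function with $C=1$. The loss of a fixed predictor is such a function with $C=3\kappa$.

Let the oracle for $\mathcal D_I$ return the expectation under $\mathcal D_0$ whenever this is a valid answer, and the true expectation otherwise. Fix the learner's random bits and consider its run on the expectations under $\mathcal D_0$. For all but at most $q/t^2$ sets $I$, the run against $\mathcal D_I$ is the same. The output of this run satisfies \eqref{gap} for at most $\kappa^2/\eps^2$ sets $I$. So the learner succeeds for at most $q/t^2+\kappa^2/\eps^2$ sets. On average over its random bits, it succeeds for at least $\frac23\binom Nk$ sets. This proves (a).

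\textbf{Part (b).} Run the learner on the transformed examples. With $O(\kappa^2/\eps^2)$ fresh examples, estimate the risk of its output to within $\eps$, with probability at least $0.95$. Answer ``parity'' if the estimate is below $\theta_1-\frac32\eps$. Under $\mathcal D_0$ the answer is correct with probability at least $0.95$. Under $\mathcal D_I$, by \eqref{gap}, it is correct with probability at least $\frac23\cdot0.95>\frac35$. \qed

\section{Proof of Theorem \ref{thm:conj}}

Number the chain $1,\dots,2m$ from the top. All weights equal $1$. For $0\le n\le m$, let $y^{(n)}$ be the labeling whose ones are exactly its first $2n$ coordinates.

\textbf{Part (a).} We first show that if $\Delta(f,y)<1$, then $f_j\in\{a,y_j\}$ for all $j$ and $f$ has no two consecutive abstentions. Otherwise, let $j$ be the first node with $f_j\notin\{a,y_j\}$ or $f_j=f_{j-1}=a$. If $f_{j-1}=y_{j-1}$, then node $j$ costs $1$. If not, minimality gives $f_{j-1}=a$ and $f_{j-2}=y_{j-2}$, so nodes $j-1$ and $j$ together cost $K_A+\Kc\ge1$. Both cases contradict $\Delta(f,y)<1$.

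Two distinct labelings $y^{(n)}$ differ on two consecutive nodes. Hence every $f$ satisfies $\Delta(f,y^{(n)})<1$ for at most one $n$.

Now let $(x,b)$ be a binary example, with $b\in\{0,1\}$. If $b=0$, supply $(x,y^{(n)})$ with $n$ uniform in $\{0,\dots,m-1\}$. If $b=1$, supply $(x,y^{(m)})$ with probability $1/m$ and discard the example otherwise. Let $Z\in[1/m,1]$ be the probability that an example is supplied. Given a predictor $f$, set $\hat b(x)=1$ if $\Delta(f(x),y^{(m)})<1$, and $\hat b(x)=0$ otherwise. By the previous paragraph,
\[
1-\Risk(f)\le\Prob\big(\Delta(f(X),Y)<1\big)\le\frac{\Prob(\hat b(x)=b)}{mZ}.
\]
For tests $h_1,\dots,h_m\in\Hc$, consider the top-down classifier that uses $h_j$ at nodes $2j-1$ and $2j$. It always predicts some $y^{(n)}$, and $n=m$ exactly when all the tests are positive. Its loss is $0$ when its prediction is exact and $1$ otherwise. Its risk is therefore
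\[
1-\frac{\Prob\big(h_1(x)\cdots h_m(x)=b\big)}{mZ}.
\]
So $\Risk(f)\le\OPT+\eps$ implies that the error of $\hat b$ exceeds that of the best conjunction by at most $mZ\eps\le m\eps$.

\textbf{Part (b).} Number the terminal $2m+1$. Let $\delta$ equal $1/(m+1)$ on the nodes $1,3,\dots,2m+1$ and $0$ elsewhere. Since $\gamma\le0$, we have $r_i=\delta_i$ and $\val(\delta)=1/(m+1)$. Let $\phi$ be a $(k,\eta)$-majorant, and restrict it to points with $z_{2j-1}=z_{2j}$ for all $j$. At these points $\sum_{n=0}^ms_{2n+1}(z)=1$, so
\[
\sum_{n=0}^m\big(\phi_{2n+1}(z)-s_{2n+1}(z)\big)\le(m+1)\eta\le\tfrac13 .
\]
All the terms are nonnegative. Hence $\phi_{2m+1}$ is uniformly within $1/3$ of $s_{2m+1}$, which is the conjunction of the $m$ free bits. Every such polynomial has degree $\Omega(\sqrt m)$ \citep{ns}. \qed

\end{document}
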